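# Hockey-Stick Contraction under Local Privacy with Arbitrarily Many Independent Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nuradha, George and Hirche proved a non-linear strong data-processing inequality (SDPI) for the hockey-stick divergence $E_\gamma$ under one $(\varepsilon,\delta)$-locally differentially private (LDP) mechanism. We determine how far it extends to arbitrarily many independent users, on finite alphabets and with sequential interaction, when their joint input divergence $t$ is small. Fix $\varepsilon$, $\delta$ and $\gamma>1$, and let $t\to0$. For $\delta>0$, the one-user bound $\delta t$ becomes $(2\delta-\delta^2+o(1))t$. Two users attain this slope, and no number of users exceeds it. For $\delta=0$ and $\varepsilon>0$, the one-user bound $0$ becomes $t^{\coth^2(\varepsilon/2)+o(1)}$, and this exponent is optimal. For total variation distance and $t\le1/6$, we find the best bound up to a universal constant.

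## I. Introduction

Local differential privacy (Definition 1) asks each user to randomize their own record before releasing it. An SDPI measures how much distinguishability is lost in this step. Building on [2], [3], Nuradha, George and Hirche [1] proved a non-linear SDPI for the hockey-stick divergence that covers all $(\varepsilon,\delta)$-LDP mechanisms (Proposition 1). Its relative gain over the linear SDPI is largest for small inputs. If $\gamma>1$ and $t=E_\gamma(P\|Q)$ is small, the output divergence is at most $\delta t$, and under pure privacy it vanishes.

For one user this inequality cannot be improved, and for pure privacy even the optimal mechanisms for general $f$-divergences are now known [4]. Local privacy, however, is designed for many users. For $n$ users, [5, Lemma 2] bounds the contraction coefficient by $1-e^{-n\varepsilon}(1-\delta)^n$, which tends to one. With correlated records this degradation is unavoidable, because all users may hold copies of the same bit.

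With independent records, SDPIs for the Kullback–Leibler and Hellinger divergences [6], [7] give bounds that do not depend on $n$. These do not capture the behaviour of $E_\gamma$. For $\gamma=1$, converting through the Hellinger divergence loses a square root in $t$. For $\gamma>1$, a small $E_\gamma$ does not make these divergences small at all.

In this work, we study the largest output divergence $F^\otimes_\gamma(t)$ that any number of independent users can produce from joint input divergence at most $t$. With $\theta=\tanh(\varepsilon/2)$, our results for fixed parameters and $t\to0$ are as follows.

| Regime | One user [1] | Any number of independent users |
|---|---|---|
| $\gamma>1,\ \delta>0$ | $\delta t$ | $(2\delta-\delta^2+o(1))\,t$ |
| $\gamma>1,\ \delta=0,\ \varepsilon>0$ | $0$ | $t^{1/\theta^2+o(1)}$ |
| $\gamma=1$ | $(\delta+(1-\delta)\theta)\,t$ | $\Theta\big(\sqrt{\delta+(1-\delta)\theta^2}\big)\,t$ |

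Each entry in the last column combines an explicit example with a matching upper bound. Section III treats approximate privacy (Theorem 1), Section IV pure privacy (Theorem 2), and Section V total variation (Theorem 3). Thus the inequality of [1] fails for two users, but it has a weaker form that holds for all $n$ at once. To our knowledge, no such form was known for $\gamma>1$.

## II. Preliminaries and Notation

All alphabets are finite and logarithms are natural. For $\gamma\ge1$, let $E_\gamma(P\|Q)=\sum_x(P(x)-\gamma Q(x))_+$, so that $E_1=\operatorname{TV}$. We write $A(P)$ for the output law of a channel $A$ with input law $P$. Throughout,
$$K=e^\varepsilon,\qquad \theta=\frac{K-1}{K+1},\qquad \kappa=\frac{1-\delta}{K+1},\qquad a=\log\gamma .$$

**Definition 1 (Local Differential Privacy).** Let $\varepsilon\ge0$ and $\delta\in[0,1]$. A channel $A$ is $(\varepsilon,\delta)$-LDP if $A(B|x)\le KA(B|x')+\delta$ for all inputs $x,x'$ and output sets $B$. In an $(\varepsilon,\delta)$-LDP *protocol* $\mathbf A$, users $i=1,\dots,n$ speak once each, in order. User $i$ produces $Y_i$ from $X_i$ through an $(\varepsilon,\delta)$-LDP channel that may depend on $Y_1,\dots,Y_{i-1}$. The output is $Y=(Y_1,\dots,Y_n)$.

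**Definition 2 (Tensorized $F_\gamma$ curve).** For $t\in(0,1)$, let
$$F_\gamma^\otimes(t)=\sup\big\{E_\gamma(\mathbf A(P)\|\mathbf A(Q)) : E_\gamma(P\|Q)\le t\big\}.$$
The supremum is over all $n$, all product laws $P=\bigotimes_{i\le n}P_i$ and $Q=\bigotimes_{i\le n}Q_i$, and all $(\varepsilon,\delta)$-LDP protocols.

This is a many-user version of the $F_\gamma$ curves of [3]. We may assume that all $P_i,Q_i$ have full support. Indeed, mixing each with a little uniform noise does not increase the input divergence, and it changes the output divergence continuously.

Put $L_i=\log(P_i/Q_i)(X_i)$, $L=\sum_iL_i$ and $\psi(X)=(1-e^{a-L})_+$. Unless stated otherwise, $X\sim P$. Then $\mathbb E\psi=E_\gamma(P\|Q)$ and $\mathbb Ee^{-L}=1$. Hence $E_\gamma(P\|Q)\le t$ implies, for $u>0$,
$$\mathbb P(L>a+u)\le\frac{t}{1-e^{-u}},\qquad \mathbb P(L\le-u)\le e^{-u}.\tag{II.1}$$
By data processing, (II.1) also holds for the log-likelihood ratio (LLR) of the output of any channel. An LLR bounded in absolute value by $s$ has mean at most $s^2/2$, by Hoeffding's lemma applied to $\mathbb Ee^{-L}=1$.

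### A. Previous results

**Proposition 1 ([1, Theorem 1]).** Let $A$ be $(\varepsilon,\delta)$-LDP, $\beta\ge1$ and $E=E_\beta(P\|Q)$. Then
$$E_\beta(A(P)\|A(Q))\le\max\{\delta E,\ (1-2\kappa)E-\kappa(\beta-1)\}.$$

Since $1-2\kappa=\delta+(K-1)\kappa$, the maximum equals $\delta E$ whenever $(K-1)E\le\beta-1$.

**Proposition 2 (Blackwell [8]).** Suppose that $E_\beta(P'\|Q')\le E_\beta(P\|Q)$ and $E_\beta(Q'\|P')\le E_\beta(Q\|P)$ for all $\beta\ge1$. Then a single channel maps $P$ to $P'$ and $Q$ to $Q'$.

**Proposition 3 (Kontorovich [9, Theorem 1]).** Let $\tau_i=\operatorname{TV}(P_i,Q_i)$. Then $\operatorname{TV}(\bigotimes P_i,\bigotimes Q_i)\ge c\min\{1,\|\tau\|_2\}$ for a universal constant $c>1/6$.

## III. Contraction under Approximate Privacy

In this section, we show by example that Proposition 1 fails for two users. We then show that, for small $t$, this example is asymptotically the worst one.

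**Proposition 4 (Two users).** For $\gamma>1$ and $t\in(0,1)$, we have $F_\gamma^\otimes(t)\ge(2\delta-\delta^2)t$.

*Proof.* For $p\in(0,1)$, let $q<\min\{p,1-p\}$ solve $\gamma q(1-q)=p(1-p)$. Take $P_1=P_2=\mathrm{Ber}(p)$ and $Q_1=Q_2=\mathrm{Ber}(q)$. The outcomes $01$ and $10$ have likelihood ratio exactly $\gamma$, and $00$ has ratio below one. Therefore
$$E_\gamma(P\|Q)=p^2-\gamma q^2=p-\gamma q=E_\gamma(P_1\|Q_1).$$
This value is continuous in $p$, with limits $0$ and $1$, so we can make it equal to $t$. Let each user reveal their bit with probability $\delta$ and erase it otherwise. This is $(0,\delta)$-LDP. Given the erasure pattern, the divergence is $t$ unless both bits are erased. ∎

**Theorem 1 (Optimal slope).** Fix $\gamma>1$, $\varepsilon\ge0$ and $\delta\in(0,1]$. Then
$$\lim_{t\to0}\frac{F_\gamma^\otimes(t)}{t}=2\delta-\delta^2 .$$

We need two lemmas. The first turns Proposition 1 into one channel that dominates all private mechanisms on a given pair of laws. This channel need not be private itself.

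**Lemma 1 (Dominating channel).** For each user, let $b_i,b_i'\ge1$ satisfy
$$(K-1)E_{b_i}(P_i\|Q_i)\le b_i-1,\qquad (K-1)E_{b_i'}(Q_i\|P_i)\le b_i'-1.\tag{III.1}$$
Put $J_i=\{P_i>b_iQ_i\}$ and $J_i'=\{Q_i>b_i'P_i\}$. On input $x$, let the channel $W_i$ take one of three branches:

1. With probability $\delta$, it outputs $x$.
2. With probability $(K-1)\kappa$, it outputs a new symbol $\oplus$ if $x\in J_i$, a new symbol $\ominus$ if $x\in J_i'$, and $x$ otherwise.
3. With probability $2\kappa$, it outputs $\oplus$ or $\ominus$ uniformly at random.

Let $W=\bigotimes W_i$. Then every $(\varepsilon,\delta)$-LDP protocol satisfies
$$E_\gamma(\mathbf A(P)\|\mathbf A(Q))\le E_\gamma(W(P)\|W(Q)).$$
For $\delta<1$, the likelihood ratio of $\oplus$ lies in $[1,\min\{b_i,1+KP_i(J_i)\}]$, and that of $\ominus$ lies in $[1/b_i',1]$.

*Proof.* Fix a user and drop the index. For $\beta\ge1$, let $S=\{P>\beta Q\}$ and $E=E_\beta(P\|Q)$. The output event $S$ gives $E_\beta(W(P)\|W(Q))\ge\delta E$. For $\beta\ge b$, this is the bound of Proposition 1, by (III.1).

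For $\beta<b$, we have $J\subseteq S$ and $J'\cap S=\emptyset$. The event $S\cup\{\oplus\}$ then has probability $1-\kappa$ for inputs in $S$ and $\kappa$ for all other inputs. It gives the lower bound $(1-2\kappa)E-\kappa(\beta-1)$.

So $W$ reaches the bound of Proposition 1 for every $\beta$, and by symmetry it also does so with $P,Q$ exchanged. By Proposition 2, the output of any $(\varepsilon,\delta)$-LDP channel can be simulated from that of $W$, using the same rule under $P$ and $Q$. As $X_i$ is independent of $Y_1,\dots,Y_{i-1}$ under both laws, we can simulate the protocol one user at a time. Data processing gives the first claim.

The likelihood ratio of $\oplus$ is $\frac{1+(K-1)P(J)}{1+(K-1)Q(J)}$. It lies in $[1,1+KP(J)]$, and it is at most $b$ by (III.1), because $E_b(P\|Q)=P(J)-bQ(J)$. The symbol $\ominus$ is symmetric. ∎

The second lemma says that when a sum overshoots a rarely reached level, one summand accounts for the overshoot. Its proof adapts the first-passage argument of Hoffmann-Jørgensen [10].

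**Lemma 2 (Overshoot).** Fix $\xi>0$ and $u,u_0\in\mathbb R$. Consider a sequence of sums $Z=z_1+\dots+z_n$ of independent, finitely valued variables $z_i\ge-\xi$, where $n$ and the laws may vary. Put $z^*=\max\{0,z_1,\dots,z_n\}$. If $\mathbb P(Z>u)\to0$ and $\liminf\mathbb P(Z>u_0)>0$, then
$$\mathbb P(Z-z^*>u+3\xi)\le o(1)\,\mathbb P(Z>u).$$

*Proof.* By passing to subsequences, we may assume that $Z$ converges in law on $[-\infty,\infty]$. The largest point $v$ in the support of the limit lies in $[u_0,u]$. Thus $\mathbb P(Z>v+\xi)\to0$, and eventually $\mathbb P(Z>v-\xi)\ge2c$ for a fixed $c>0$.

For a finitely valued variable $U$, let $\sigma(U)=\max\{s:\mathbb P(U\ge s)\ge c\}$, so that $\mathbb P(U>\sigma(U))<c$. Write $Z_j=\sum_{i\le j}z_i$, $R_j=Z-Z_j$ and $\sigma_j=\sigma(R_j)$. A union bound gives $\sigma(Z_j)+\sigma_j>v-\xi$. Independence then yields
$$\max_j\mathbb P(R_j>\sigma_j+2\xi)\le c^{-1}\mathbb P(Z>v+\xi)\to0.\tag{III.2}$$
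Also $\sigma_n=0$, $\sigma_j\le\sigma_{j-1}+\xi$, and eventually $\sigma_0\le u$.

Let $T\ge1$ be the first $j$ with $Z_j+\sigma_j>u$, or $\infty$ if there is none. The event $\{T=j\}$ is independent of $R_j$, so $c\,\mathbb P(T\le n)\le\mathbb P(Z>u)$. On $\{T\le n\}$, minimality gives $Z_T+\sigma_T\le u+z^*+\xi$. Hence $Z-z^*>u+3\xi$ forces both $T\le n$ and $R_T>\sigma_T+2\xi$. Summing over the values of $T$ and applying (III.2) concludes the proof. ∎

*Proof of Theorem 1.* Proposition 4 gives the lower bound, and data processing settles $\delta=1$. Let $\delta<1$. Take a sequence of instances with input divergence at most $t\to0$, along which the output divergence divided by $t$ converges. We must bound this limit, so we may pass to subsequences freely.

Fix a small $\xi>0$. The symbols $O$ and $o$ refer to this sequence, with $\xi$ fixed. The idea is that an input contributing to $E_\gamma$ gives the output at most two chances to exceed $a$, each of probability about $\delta$.

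**Step 1: heavy and light users.** Let $p_i=\mathbb P(L_i>\xi)$ and $k=\lceil(a+1)/\xi\rceil$. The bound of Lemma 1 does not depend on the order of the users, so relabel them to make $p_1\ge p_2\ge\cdots$. Add users with $P_i=Q_i$ if $n<k$. By (II.1),
$$p_k^k\le\mathbb P(L_1+\dots+L_k>a+1)\to0 .$$
Pass to a subsequence on which $p_1,\dots,p_k$ converge. Call the users in $H=\{i<k:\lim p_i>0\}$ *heavy* and the others *light*. Then $\max_{i\notin H}p_i\to0$. We claim that
$$\sum_{i\notin H}p_i\to0.\tag{III.3}$$

Otherwise, for some fixed $c\in(0,1/(8k)]$ and infinitely many instances, there are $k$ disjoint blocks of light users, each with $\sum p_i\in[c,2c]$. Observe only the indicators $\mathbf 1\{L_i>\xi\}$ of these users. Over these users, $\prod(1-p_i)\ge3/4$. With probability at least $\frac34c^k$, exactly one indicator in each block equals one. The LLR of such an observation is at least $k\xi+\log\frac34>a+\frac12$. This contradicts (II.1) and proves (III.3).

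By (II.1), we may also assume that $L_i$ converges in law for each $i\in H$. Let $s_i\in[\xi,a]$ be the largest point in the support of the limit. For light users, set $s_i=0$.

Put $\lambda=1-1/(2K)$. We apply Lemma 1 with $b_i'$ so large that $J_i'=\emptyset$, and with
$$\log b_i=\lambda^2s_i\quad(i\in H),\qquad \log b_i=\xi\quad(i\notin H).$$
For light users, (III.1) eventually holds because $E_{b_i}(P_i\|Q_i)\le p_i$. For heavy users, $\limsup E_{b_i}(P_i\|Q_i)\le1-b_ie^{-s_i}$. The AM–GM inequality and $\lambda^2>1-1/K$ give
$$b_i\big(1+(K-1)e^{-s_i}\big)\ge Kb_ie^{-(1-1/K)s_i}>K .$$
This says that $(K-1)(1-b_ie^{-s_i})<b_i-1$, so (III.1) eventually holds for them too.

**Step 2: raising low values.** Let $G_i=\{L_i>s_i-\xi/(2K)\}$. We claim that $\prod_i\mathbb P(G_i)$ stays bounded away from zero. For the finitely many heavy factors, this follows from the definition of $s_i$.

For the light factors, put $h_i=\mathbb E(1-e^{-L_i/2})^2$. Then
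$$\prod_i(1-h_i/2)=\mathbb Ee^{-L/2}\ge e^{-(a+1)/2}\,\mathbb P(L\le a+1),$$
so $\sum h_i=O(1)$. For light users, $h_i\ge(e^{\xi/(4K)}-1)^2\,\mathbb P(G_i^c)$. Thus the numbers $\mathbb P(G_i^c)$, $i\notin H$, have bounded sum. Each is at most $e^{-\xi/(2K)}$ by (II.1), and the claim follows.

Let $w_i=L_i$ on $G_i$. Otherwise, let $w_i$ be a fresh sample from the law of $L_i$ given $G_i$. The $w_i$ are independent, and $w_i\ge L_i$. By the claim, the law of $w=(w_i)$ has density $O(1)$ with respect to that of $(L_i)$.

Let $M=H\cup\{i:w_i>\xi\}$. For $i\in M$ we have $w_i\ge\lambda s_i\ge0$, and for $i\notin M$ we have $|w_i|\le\xi$.

Let $\chi_i$ indicate that $W_i$ takes branch 1, and let $\zeta_i$ indicate that it takes branch 1 or 2. These indicators are independent of $(X,w)$ and have means $\delta$ and $1-2\kappa$. Define
$$N=\sum_{i\in M}w_i,\qquad D=\sum_{i\notin M}w_i,\qquad D'=\sum_{i\notin M}\zeta_iw_i .$$
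By Lemma 1, the LLR of the output of $W_i$ is at most

- $\chi_iw_i+(1-\chi_i)\lambda^2s_i$, if $i$ is heavy;
- $\chi_iw_i+Kp_i$, if $i\in M$ is light, since then either $L_i=w_i>\xi$ or $L_i<0$;
- $\zeta_iw_i+Kp_i$, if $i\notin M$, since then $X_i\notin J_i$.

By (III.3), the total output LLR $L'$ therefore eventually satisfies
$$L'\le U:=\sum_{i\in M}\big(\chi_iw_i+(1-\chi_i)\lambda^2s_i\big)+D'+\xi.\tag{III.4}$$

**Step 3: bounding the overshoot.** Consider the channel that reveals $X_i$ when $i\in H$, $L_i>\xi$ or $\zeta_i=1$, and erases it otherwise. An erasure has LLR at least $\log(1-p_i)$. By (III.3) and (II.1), the sum of the revealed $L_i$ exceeds $a+2\xi$ with probability $O(t)$. The density bound of Step 2 transfers this to $w$:
$$\mathbb P(N+D'>a+2\xi)=O(t).$$
Moreover $N+D'\ge\sum_i\zeta_iL_i$, which exceeds $-1$ with probability at least $1-1/e$, by (II.1).

Now $N+D'-\sum_is_i$ is a sum of independent terms, one per user, each at least $-\xi$. Each term is at most $z^*:=\max_i(w_i-s_i)_+$. Lemma 2 with $u=a+2\xi-\sum_i s_i$ gives
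$$\mathbb P(N+D'-z^*>a+5\xi)=o(t).$$
The same argument with all $\zeta_i=1$ gives this estimate for $D$ in place of $D'$. Call $w$ *good* if
$$N+D-z^*\le a+5\xi\quad\text{and}\quad\mathbb P(N+D'-z^*>a+5\xi\mid w)\le\xi .$$
By Markov's inequality, $w$ is good except with probability $o(t)$.

**Step 4: the two chances.** We show that for every good $w$,
$$\mathbb P(U>a\mid w)\le2\delta-\delta^2+C\sqrt\xi,\tag{III.5}$$
where $C$ denotes constants depending only on $\gamma,\varepsilon,\delta$. All probabilities in this step are conditional on $w$.

Set $v_i=w_i$ for $i\in M$, with one exception. If $z^*>\xi$, choose a user $j$ attaining $z^*$, who necessarily lies in $M$. Set $v_j=s_j$ and condition on $\chi_j=0$. The discarded event has probability $\delta$; this is the first chance.

Put $V=\sum_{i\in M}v_i$ and $\Delta=\sum_{i\in M}(1-\chi_i)v_i$. Since $v_i\ge\lambda s_i\ge0$,
$$U\le V+D'+\xi-\frac{\Delta}{2K}.$$
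Since $V\le N-z^*+\xi$, goodness gives $V+D\le a+6\xi$. It also gives $V+D'\le a+6\xi$ outside an event of probability at most $\xi$. Outside that event, $U>a$ forces both
$$\Delta<14K\xi\qquad\text{and}\qquad a-\xi<V+D'\le a+6\xi.\tag{III.6}$$
We bound the probability of (III.6) in three cases. Let $\Sigma=\sum_{i\notin M}w_i^2$.

*Case $V\ge a/2$.* The variable $V-\Delta$ is nonnegative and has mean at most $\delta V$. By Markov's inequality, the first condition has probability at most $\delta/(1-28K\xi/a)$. This is the second chance.

*Case $V<a/2$ and $\Sigma\le\xi$.* The variable $V+D'$ has variance at most $\xi$ and mean
$$2\kappa V+(1-2\kappa)(V+D)\le a-\kappa a+6\xi .$$
By Chebyshev's inequality, the second condition has probability at most $\xi/(\kappa a-7\xi)^2$.

*Case $V<a/2$ and $\Sigma>\xi$.* The sum $D'$ has variance at least $2\kappa\delta\xi$, and its centered terms are bounded by $\xi$. By the Berry–Esseen theorem, it lies in a given interval of length $7\xi$ with probability at most $C\sqrt\xi$.

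In every case, $\mathbb P(U>a\mid w)\le\delta+(1-\delta)(\delta+C\sqrt\xi)$, which proves (III.5).

**Step 5: conclusion.** Let $B$ be the output event $\{L'>a\}$. Using (III.4), (III.5), $0\le\psi\le1$ and $\mathbb E\psi\le t$, we get
$$
\begin{aligned}
E_\gamma(W(P)\|W(Q))&=\sum_x\big(P(x)-\gamma Q(x)\big)W(B|x)\\
&\le\mathbb E\big[\psi(X)\,\mathbb P(U>a\mid w)\big]\\
&\le(2\delta-\delta^2+C\sqrt\xi)\,t+o(t).
\end{aligned}
$$
Lemma 1 transfers this bound to the protocol. Since $\xi$ can be taken arbitrarily small, the theorem follows. ∎

**Remark 1 (Privacy amplification).** Suppose a mechanism is $(\log\gamma,t)$-differentially private and, given the data, has independent finite-valued output coordinates. Passing each coordinate through an $(\varepsilon,\delta)$-LDP channel replaces $t$ by $F_\gamma^\otimes(t)$, in any dimension. By comparison, the uniform-mixing bounds of [11] use mixing coefficients of the whole product channel, which degrade with the dimension.

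## IV. Contraction under Pure Privacy

For $\delta=0$, Proposition 1 says that one user turns a small input divergence into exactly zero. The following example shows that many users do not. Let $Z$ be standard normal, and define
$$\Gamma_\gamma(\mu)=\mathbb E\big(1-e^{a-\mu^2/2-\mu Z}\big)_+,\qquad \eta=\delta+(1-\delta)\theta^2 .$$

**Proposition 5 (Many weak users).** Let $\gamma\ge1$, $\varepsilon\ge0$, $\delta\in[0,1]$ and $\mu>0$. If $\Gamma_\gamma(\mu)<t$, then $F_\gamma^\otimes(t)\ge\Gamma_\gamma(\sqrt\eta\,\mu)$.

*Proof.* Let $P_i$ and $Q_i$ be $\mathrm{Ber}\big(\frac12\pm\frac{\mu}{4\sqrt n}\big)$. Each user applies the quaternary mechanism of [12]. With probability $\delta$ it reveals the bit together with a flag. Otherwise it reports the bit flipped with probability $1/(K+1)$, which multiplies the bias by $\theta$.

As $n\to\infty$, the central limit theorem shows that the input and output LLRs converge in law to $\mathcal N(\mu^2/2,\mu^2)$ and $\mathcal N(\eta\mu^2/2,\eta\mu^2)$. The claim follows because $x\mapsto(1-e^{a-x})_+$ is bounded and continuous. ∎

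**Theorem 2 (Optimal exponent).** Fix $\gamma>1$, $\varepsilon>0$ and $\delta=0$. As $\ell=\log(1/t)\to\infty$,
$$\log\frac1{F_\gamma^\otimes(t)}=\frac{\ell}{\theta^2}+O\big(\sqrt{\ell\log\ell}\big).$$

To prove that the example is optimal, we use hypercontractivity to control rare events, in the spirit of Ahlswede and Gács [13]. We need Bonami's exponents [14] for an arbitrary private channel and an arbitrary input law. We obtain them by the semigroup method of Gross [15], starting from a scalar inequality.

**Lemma 3.** Let $\alpha\in[\frac12,1)$, $\omega=(1+2\alpha)/3$, $x>0$ and $c=\big(\frac{1+x^\omega}2\big)^{1/\omega}$. Then
$$4(c-1-\log c)\le g_\alpha(x):=\frac{\alpha x+1-\alpha-x^\alpha}{\alpha(1-\alpha)} .$$

*Proof.* Write $x=e^{2u}$ and $C=\cosh(\omega u)$. Both sides vanish at $u=0$. Applying $x\,\frac{d}{dx}$ to them gives
$$\frac{2(c-1)e^{\omega u}}{C}\qquad\text{and}\qquad\frac{2e^{(1+\alpha)u}\sinh((1-\alpha)u)}{1-\alpha}.$$
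Both derivatives have the sign of $u$, so it suffices to compare their absolute values.

We have $c^\omega=e^{\omega u}C$ and $c^\omega-1=e^{\omega u}\sinh(\omega u)$. The number $y=\frac12\log c$ satisfies $|y|\le|u|$, and $\sinh y/\sinh(\omega y)$ increases with $|y|$. Hence
$$|c-1|=|c^\omega-1|\,c^{(1-\omega)/2}\frac{\sinh y}{\sinh(\omega y)}\le e^{(1+\omega)u/2}\,C^{(1-\omega)/(2\omega)}\sinh|u| .$$
The first derivative is thus at most $2e^{(1+\alpha)u}C^{-\alpha/\omega}\sinh|u|$ in absolute value. As $\omega\ge\alpha$, the power mean inequality gives $C^{\alpha/\omega}\ge\cosh(\alpha u)$. Finally, for $u\ge0$, convexity of $\sinh$ gives
$$\cosh(\alpha u)\sinh((1-\alpha)u)=\tfrac12\big(\sinh u-\sinh((2\alpha-1)u)\big)\ge(1-\alpha)\sinh u .$$
This completes the comparison. ∎

**Lemma 4 (Hypercontractivity).** Let $X$ have a product law, and let $Y$ be the output of an $(\varepsilon,0)$-LDP protocol with $\varepsilon>0$. Let $q\ge2$ and $p=1+(q-1)/\theta^2$. Then every $\phi\ge0$ satisfies
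$$\big\|\mathbb E[\phi(X)\mid Y]\big\|_p\le\|\phi(X)\|_q .$$

*Proof.* First take one user, with input law $\pi$ and channel $A$. The conjugate exponents satisfy $q'\le2$ and $p'-1=\theta^2(q'-1)$. By duality, it suffices to prove $\|\mathbb E[f(Y)|X]\|_{q'}\le\|f(Y)\|_{p'}$ for $f>0$.

We reduce to binary inputs as in [16]. For fixed $f$, both $\mathbb E\big[\mathbb E[f(Y)|X]^{q'}\big]$ and $\mathbb Ef(Y)^{p'}$ are linear in $\pi$. With the second held fixed, the first is maximized by a law with at most two atoms.

On two inputs with rows $A_0,A_1$, the channel $A$ is a post-processing of binary randomized response [12]. The post-processing has rows $(KA_0-A_1)/(K-1)$ and $(KA_1-A_0)/(K-1)$. By Jensen's inequality, it suffices to treat randomized response itself.

Let $T_s$ flip a bit with probability $(1-e^{-s})/2$. Randomized response is $T_{s_0}$, where $e^{-s_0}=\theta$. For $0\le s\le s_0$, put
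$$r=1+(p'-1)e^{2s}\in(1,2],\qquad \nu=T_{s_0-s}(\pi),\qquad \Phi(s)=\|T_sf\|_{L^r(\nu)} .$$
We must show $\Phi(s_0)\le\Phi(0)$. Write $\alpha=1/r$, $h=(T_sf)^r$ and $\bar h(x)=h(1-x)$. Differentiating the exponent, the function and the measure gives
$$\frac{d}{ds}\log\Phi=\frac{\alpha(1-\alpha)}{2\,\mathbb E_\nu h}\Big(4\operatorname{Ent}_\nu(h)-\mathbb E_\nu\big[h\,g_\alpha(\bar h/h)\big]\Big),$$
where $\operatorname{Ent}_\nu(h)=\mathbb E_\nu[h\log(h/\mathbb E_\nu h)]$. For every constant $m>0$,
$$\operatorname{Ent}_\nu(h)\le\mathbb E_\nu\big[h\,(m/h-1-\log(m/h))\big].$$
Take $m=\big((h(0)^\omega+h(1)^\omega)/2\big)^{1/\omega}$. Lemma 3 with $x=\bar h/h$ then shows that $\Phi'\le0$.

For $n$ users, we argue by induction. Let $\varphi(y^{n-1},x_n)=\mathbb E[\phi(X^{n-1},x_n)\mid Y^{n-1}=y^{n-1}]$. Given $Y^{n-1}$, the pair $(X_n,Y_n)$ is independent of $X^{n-1}$. The one-user case, Minkowski's inequality and the induction hypothesis give, in turn,
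$$\big\|\mathbb E[\phi|Y]\big\|_p^q\le\Big\|\sum_xP_n(x)\varphi(Y^{n-1},x)^q\Big\|_{p/q}\le\sum_xP_n(x)\|\varphi(Y^{n-1},x)\|_p^q\le\mathbb E\phi^q .\qquad∎$$

*Proof of Theorem 2.* As $\mu\to0$, we have $\log\Gamma_\gamma(\mu)=-a^2/(2\mu^2)+O(\log(1/\mu))$. The Gaussian tail bound gives one direction. Restricting the expectation to $\mu^2/2+\mu Z\in[a+\mu^2,a+2\mu^2]$ gives the other. Choosing $\Gamma_\gamma(\mu)=t/2$ in Proposition 5 yields $\log(1/F_\gamma^\otimes(t))\le\ell/\theta^2+O(\log\ell)$.

For the converse, take any instance with input divergence at most $t$. Let $L'$ be the LLR of the protocol's output and $\tau_i=\operatorname{TV}(P_i,Q_i)$. The output divergence is at most $\mathbb P(L'>a)$. We bound this probability in two cases.

*Case $\|\tau\|_2\le1/\ell$.* Apply Proposition 1 in both directions with $\beta=1+(K-1)\tau_i$. It shows that, given the past, the $i$-th increment of $L'$ is at most $(K-1)\tau_i$ in absolute value. Let $\Lambda=(K-1)^2\|\tau\|_2^2$. The conditional means of the increments sum to at most $\Lambda/2$. For large $\ell$ we have $\Lambda\le a$, and the Azuma–Hoeffding inequality gives
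$$\mathbb P(L'>a)\le e^{-a^2/(8\Lambda)}\le e^{-a^2\ell^2/(8K^2)}\le e^{-\ell/\theta^2}.$$

*Case $\|\tau\|_2>1/\ell$.* Given $Y=y$, the posteriors $P^y,Q^y$ of $X$ are product laws. Their factors are proportional to $P_i\rho_i$ and $Q_i\rho_i$, where the likelihood $\rho_i$ can be scaled to take values in $[1,K]$. With $S=\{P_i>Q_i\}$,
$$P_i^y(S)-Q_i^y(S)=\frac{\sum_{x\in S,\,x'\notin S}\big(P_i(x)Q_i(x')-Q_i(x)P_i(x')\big)\rho_i(x)\rho_i(x')}{\mathbb E_{P_i}\rho_i\;\mathbb E_{Q_i}\rho_i}\ge\frac{\tau_i}{K^2},$$
because the bracketed terms are nonnegative and sum to $\tau_i$. If $L'(y)>a$, then Proposition 3 gives
$$\mathbb E[\psi\mid Y=y]\ge\mathbb E_{P^y}\big(1-e^{L'(y)-L}\big)_+=\operatorname{TV}(P^y,Q^y)\ge\frac1{6K^2\ell}.$$
Since $\|\psi\|_q\le t^{1/q}$, Lemma 4 and Markov's inequality yield $\mathbb P(L'>a)\le(6K^2\ell\,t^{1/q})^p$. Using $q-1\le\theta^2p\le q$, we obtain
$$\theta^2\log\frac1{\mathbb P(L'>a)}\ge\ell-\frac\ell q-q\log(6K^2\ell).$$
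The choice $q=\sqrt{\ell/\log\ell}$ concludes the proof. ∎

## V. Bounds on Total Variation Distance

The assumption $\gamma>1$ in Theorem 1 cannot be dropped. At $\gamma=1$, the parameter $\delta$ enters through its square root.

**Theorem 3.** For $\varepsilon\ge0$, $\delta\in[0,1]$ and $0<t\le1/6$, we have
$$\sqrt\eta\;t\le F_1^\otimes(t)\le21\sqrt\eta\;t,\qquad \eta=\delta+(1-\delta)\theta^2 .$$

*Proof.* The function $\Gamma_1(\mu)=\mathbb P(|Z|\le\mu/2)$ is concave and vanishes at zero. Hence $\Gamma_1(\sqrt\eta\mu)\ge\sqrt\eta\,\Gamma_1(\mu)$. Letting $\Gamma_1(\mu)$ increase to $t$ in Proposition 5 gives the lower bound.

For the upper bound, note that $\eta\ge\max\{\delta,\theta^2\}$. If $K>3$, then $\theta>1/2$ and data processing suffices, so assume $K\le3$. Write $P_S,Q_S$ for the marginals on a set $S$ of users. As $t\le1/6$, Proposition 3 gives, for every partition of the users into blocks $S_j$,
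$$\sum_j\operatorname{TV}(P_{S_j},Q_{S_j})^2\le36t^2.\tag{V.1}$$

Apply Lemma 1 with $b_i=b_i'=1+(K-1)\tau_i$, and also disclose the set $S$ of users who take branch 1. Given $S$, the outputs are independent. Each user outside $S$ has an LLR bounded by $(K-1)\tau_i$ in absolute value. By Pinsker's inequality and (V.1), these users together contribute total variation at most
$$\tfrac12(K-1)\|\tau\|_2\le3(K+1)\theta t\le12\theta t .$$

The users in $S$ contribute $\operatorname{TV}(P_S,Q_S)$, which is zero if $\delta=0$. Otherwise, assign the users independently and uniformly to $k=\lfloor1/\delta\rfloor\ge1/(2\delta)$ blocks. We can couple $S$ to lie inside the first block. By symmetry and (V.1),
$$\mathbb E\operatorname{TV}(P_S,Q_S)^2\le36t^2/k\le72\delta t^2 .$$
The two contributions sum to at most $(12\theta+9\sqrt\delta)t\le21\sqrt\eta\,t$. ∎

**Remark 2.** For $\delta=0$, the upper bound also follows, up to the constant, by combining [6, Theorem 1] with Proposition 3. The addition here is the sharp order of the dependence on $\delta$.

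## VI. Conclusion

We determined how the non-linear SDPI of [1] changes near zero when one user is replaced by arbitrarily many independent users. For $\gamma>1$, the slope $\delta$ becomes $2\delta-\delta^2$, and the flat region under pure privacy becomes a power law with exponent $\coth^2(\varepsilon/2)$. The first is attained by two users, and the second in the limit of many weak users.

Our proof of Theorem 1 uses compactness and gives no rate of convergence. The exact curve $F_\gamma^\otimes(t)$ away from zero and the best constant in Theorem 3 remain open.

## References

[1] T. Nuradha, I. George, and C. Hirche, "Information contraction under $(\varepsilon,\delta)$-differentially private mechanisms," arXiv:2601.16845, 2026.

[2] B. Zamanlooy and S. Asoodeh, "Strong data processing inequalities for locally differentially private mechanisms," *Proc. IEEE ISIT*, 2023.

[3] B. Zamanlooy, S. Asoodeh, M. Diaz, and F. P. Calmon, "$E_\gamma$-mixing time," *Proc. IEEE ISIT*, 2024.

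[4] E. Ghazi, J. Nasser, F. Calmon, and I. Issa, "Sort, partition, randomize: Optimal binary hypothesis testing under local differential privacy," arXiv:2606.07443, 2026.

[5] S. Asoodeh, M. Aliakbarpour, and F. P. Calmon, "Local differential privacy is equivalent to contraction of $E_\gamma$-divergence," arXiv:2102.01258, 2021.

[6] J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Local privacy, data processing inequalities, and statistical minimax rates," arXiv:1302.3203, 2013.

[7] S. Asoodeh and H. Zhang, "Contraction of locally differentially private mechanisms," *IEEE J. Sel. Areas Inf. Theory*, 2024.

[8] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, 1953.

[9] A. Kontorovich, "On the tensorization of the variational distance," arXiv:2409.10368, 2024.

[10] J. Hoffmann-Jørgensen, "Sums of independent Banach space valued random variables," *Studia Math.*, vol. 52, 1974.

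[11] B. Balle, G. Barthe, M. Gaboardi, and J. Geumlek, "Privacy amplification by mixing and diffusion mechanisms," *NeurIPS*, 2019.

[12] P. Kairouz, S. Oh, and P. Viswanath, "Extremal mechanisms for local differential privacy," *J. Mach. Learn. Res.*, vol. 17, 2016.

[13] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, 1976.

[14] A. Bonami, "Étude des coefficients de Fourier des fonctions de $L^p(G)$," *Ann. Inst. Fourier*, vol. 20, 1970.

[15] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, 1975.

[16] O. Ordentlich and Y. Polyanskiy, "Strong data processing constant is achieved by binary inputs," *IEEE Trans. Inf. Theory*, vol. 68, 2022.
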